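\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Nearly root-$n$ estimation of the Weibull tail coefficient of randomly scaled risks: exact minimax risk and bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the Weibull tail coefficient when the risk carries a bounded random scale of unknown law and the model is trusted only above a fixed threshold. We construct $M$-estimators that are asymptotically normal at rate $n^{-1/2+o(1)}$ over this whole nonparametric class, and prove them asymptotically minimax, constant included. The rate is $n^{-1/2}\exp\sqrt{2\kappa\ln n}$ for left-censored data, with $\kappa$ given by an elliptic integral. Left truncation costs a further factor $\sqrt{\ln n}$. For truncated data we also find the exact asymptotic minimax bias under $\epsilon$-contamination, and bounded psi-functions that come arbitrarily close to it. A robust, nearly root-$n$ rate extends to scale mixtures of Gaussian, gamma and generalized gamma laws.

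\medskip
\noindent\textbf{Keywords}: Weibull tail coefficient; random scaling; minimax risk; minimax bias; Zolotarev function

\noindent\textbf{JEL Classification}: C13, C14, C41

\noindent\textbf{Mathematics Subject Classification}: 62G32, 62G35, 62C20
\end{abstract}

\section{Introduction}

A risk $X$ is of Weibull type if $\Prb\{X>x\}=\exp\{-x^\alpha\ell(x)\}$ with $\ell$ slowly varying. The exponent $\alpha$ is the Weibull tail coefficient (WTC). Estimators built on upper order statistics are consistent for general $\ell$, but their bias typically limits them to a rate that is a power of $\ln n$; see \citet{Gi}, \citet{GG} and \citet{DGGG}. \citet{BBW} give local lower bounds, and \citet{GGR} give a robust estimator.

\citet{GL}, in the spirit of \citet{BS}, take another route. They truncate or censor the sample on the left at a fixed threshold, and fit a Weibull law with a bounded psi-function. Their estimators are robust and converge at rate $n^{-1/2}$, but the limit is guaranteed to be $\alpha$ only when $\ell$ is a known constant. Their work raises three questions. Can speed, robustness and consistency be had together when $\ell$ is an unknown function? Is it better to truncate or to censor? What is the least bias that contamination must cause?

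We answer these questions for randomly scaled Weibull risks. Random scaling is a standard source of Weibull-type tails in risk theory \citep{AD,HW}. Fix $0<a<b$ and $0<d_0<d_1$, and suppose that
\begin{equation}\label{model}
\Prb\{X>x\}=\int_a^b e^{-\lambda x^\alpha}G(d\lambda),\qquad x\ge1,
\end{equation}
where $\alpha\in[d_0,d_1]$ and $G$ is an arbitrary probability measure on $[a,b]$. Nothing is assumed below the threshold $1$. The WTC is $\alpha$. The function $\ell$ tends to the left endpoint of $G$, possibly more slowly than any power of $x$.

Let $\mathcal W^*$ be the class of laws of $\max(X,1)$. Let $\tilde{\mathcal W}$ be the class of laws of $X$ given $X>1$. After reweighting $G$, the latter have survival functions $\int e^{-\lambda(x^\alpha-1)}G(d\lambda)$, with $G$ again arbitrary. The $\alpha$-th power of an observation has on $(1,\infty)$ the density
\begin{equation}\label{defg}
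g(t)=\int\lambda e^{-\lambda t}G(d\lambda)\ \text{ in }\mathcal W^*,\qquad
g(t)=\int\lambda e^{-\lambda(t-1)}G(d\lambda)\ \text{ in }\tilde{\mathcal W}.
\end{equation}
These formulas define $g$ for all $t\ge0$. We also use the class $\mathcal G\supset\tilde{\mathcal W}$ of laws on $[1,\infty)$ with density
\begin{equation}\label{defG}
f(x)=\alpha x^{\beta-1}g(x^\alpha),\qquad g(t)=\int_a^b e^{-\lambda t}\nu(d\lambda).
\end{equation}
Here $\nu$ is a positive measure, $\alpha\in[d_0,d_1]$, and $|\beta|\le d_2$ for a fixed $d_2\ge d_1$. It contains the truncated centred Gaussian, gamma and generalized gamma laws and their scale mixtures, within the given parameter ranges.

With complete data, \eqref{model} is the Weibull mixture model of \citet{HS}. The information for $\alpha$ vanishes, so no regular root-$n$ estimator exists \citep{Ha,Is99}. \citet{Ho} and \citet{Is96} obtain polynomial rates under moment conditions on $G$, and Ishwaran proves his rates optimal. These estimators rely on the smallest observations, which truncation and censoring remove. We know of no earlier minimax rate for $\alpha$ in $\mathcal W^*$ or $\tilde{\mathcal W}$, with or without contamination.

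Our psi-functions must have nearly zero mean under all the Weibull laws in \eqref{model} at once. We build them from Zolotarev's rational functions. For $c\in\{0,a/2\}$ put $A=a-c$, $B=b-c$ and
\begin{equation}\label{kappa}
\kappa_c=\Big(\int_B^\infty\frac{dz}{\sqrt{(z^2-A^2)(z^2-B^2)}}\Big)^{-1}=\frac{B}{K(A/B)},\qquad \kappa=\kappa_{a/2},
\end{equation}
where $K$ is the complete elliptic integral of the first kind, as a function of the modulus. With $\mathsf k=\sqrt{1-A^2/B^2}$ let
\[
z_j=B\operatorname{dn}\Big(\frac{2j-1}{2k}K(\mathsf k),\mathsf k\Big),\qquad
Z_k(z)=\prod_{j=1}^k\frac{z-z_j}{z+z_j},\qquad M_k=2\sum_{j=1}^kz_j .
\]
We use one classical fact \citep{Ak,Wa}: the $z_j$ are distinct points of $(A,B)$, and $Z_k$ attains $\delta_k=\max_{[A,B]}|Z_k|$ with alternating signs at $k+1$ points of $[A,B]$, including both endpoints. The next lemma collects standard consequences.

\begin{lemma}\label{LZ}
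There are constants $\omega,C>0$ such that, as $k\to\infty$,
\[
M_k=\omega k+o(1),\qquad \delta_k\sim2e^{-M_k/\kappa_c},\qquad \min_j|Z_k'(z_j)|\ge\delta_k/C .
\]
\end{lemma}

Write $\hat\phi(z)=\int_0^\infty e^{-zs}\phi(s)\,ds$ for the Laplace transform.

\begin{definition}\label{Def}
The pilot estimator $\check T_n$ is the parameter $\alpha$ of a member of $\mathcal G$ closest in Kolmogorov distance to the empirical law of the uncensored observations. The $M$-estimator with psi-function $\psi$ is the zero of
\[
\Psi_n(\gamma)=\frac1n\sum_{i=1}^n\psi(X_i^\gamma-1),\qquad \gamma\in[d_0/2,2d_1],
\]
nearest to $\check T_n$. If there is no zero, it is $\check T_n$.

Take $c=a/2$, the least $k$ with $M_k\ge\frac12\kappa\ln n$, and $\lambda_j=z_j+c$. For truncated data, $\tilde T_n$ is the $M$-estimator with
\[
\tilde\psi(s)=e^{cs}\phi(s),\qquad \hat\phi(z)=\sqrt2\,M_k^{1/4}\frac{Z_k(z)}{z+\sqrt{M_k}} .
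\]
For censored data, $T_n^*$ is the $M$-estimator with
\[
\psi^*(s)=1-e^{cs}\phi_*(s)\,\mathbb I\{s>0\},
\]
where $\phi_*$ is the unique linear combination of $e^{-z_1s},\dots,e^{-z_ks}$ with $\hat\phi_*(z_j)=e^{\lambda_j}/\lambda_j$ for all $j$.
\end{definition}

Several ideas come from elsewhere. The minimax bias criterion is due to \citet{Hu}, and the control of a minimum distance estimator by a modulus of continuity to \citet{DL}. The square wave in Section \ref{Rob} is the classical extremal function of $L^1$ approximation by entire functions, as in the work of Krein and Sz.-Nagy. Complex analysis is used for related extrapolation problems by \citet{JPW} and \citet{BG}.

Section \ref{Asy} gives the robust rate on $\mathcal G$ and the exact minimax risks for truncated and censored data. Section \ref{Rob} gives the minimax bias. All proofs are in Section \ref{Pf}.

\section{Asymptotic results}\label{Asy}

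An $\epsilon$-contamination of $F$ is a law $(1-\epsilon)F+\epsilon F^\circ$, where $F^\circ$ is any law on $[1,\infty)$. All samples are independent and identically distributed. The first theorem answers the first question.

\begin{theorem}\label{T1}
Let $X_1,\dots,X_n$ come from an $\epsilon$-contamination of $F\in\mathcal G$, with $\epsilon\ge0$. Put $\eta=n^{-1/2}+\epsilon$ and $L=\ln(1/\eta)$. There is a constant $C$ such that, as $\eta\to0$, uniformly in $F$ and $F^\circ$,
\[
\Prb\big\{|\check T_n-\alpha|\le\eta L^C\exp(2\sqrt{\kappa_0L})\big\}\to1 .
\]
\end{theorem}

The error is thus $(n^{-1/2}+\epsilon)^{1-o(1)}$, with no knowledge of $\epsilon$, $\beta$ or $\nu$. To state the exact results, put
\[
\tilde\rho_n=\sqrt{\frac{\kappa\ln n}{\pi n}}\;e^{\sqrt{2\kappa\ln n}},\qquad
\rho_n^*=\frac{e^{\sqrt{2\kappa\ln n}}}{\sqrt{8\pi n}},\qquad
\sigma^2(g)=\frac1{g(0)^2}\int_{\mathbb R}\frac{e^{a(1+v^2)}g(1+v^2)}{\pi(1+v^2)}\,dv .
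\]
A loss is a bounded, continuous, even function $l\ge0$ that is nondecreasing on $[0,\infty)$. Infima are over all positive estimators, and $\mathcal N$ is standard normal.

\begin{theorem}\label{T2}
Let $X_1,\dots,X_n$ come from $F\in\tilde{\mathcal W}$.

(i) Uniformly in $F$, $\ \ln(\tilde T_n/\alpha)/(\sigma(g)\tilde\rho_n)\stackrel d\to\mathcal N$.

(ii) For every loss $l$,
\[
\lim_{n\to\infty}\inf_{T_n}\sup_{F\in\tilde{\mathcal W}}\E\, l\Big(\frac{\ln(T_n/\alpha)}{\tilde\rho_n}\Big)=\E\, l\Big(\frac{\mathcal N}{\sqrt{ae^a}}\Big),
\]
and $\tilde T_n$ attains this limit.
\end{theorem}

\begin{theorem}\label{T3}
Let $X_1,\dots,X_n$ come from $F\in\mathcal W^*$.

(i) Uniformly in $F$, $\ \ln(T_n^*/\alpha)/(\sigma(g)\rho_n^*)\stackrel d\to\mathcal N$.

(ii) For every loss $l$,
\[
\lim_{n\to\infty}\inf_{T_n}\sup_{F\in\mathcal W^*}\E\, l\Big(\frac{\ln(T_n/\alpha)}{\rho_n^*}\Big)=\E\, l\Big(\frac{\mathcal N}{\sqrt a}\Big),
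\]
and $T_n^*$ attains this limit.
\end{theorem}

\begin{remark}\label{R1}
(i) Since $e^{at}g(t)\le g(0)$, we have $\sigma^2(g)\le1/g(0)$. This is at most $1/(ae^a)$ in $\tilde{\mathcal W}$ and at most $1/a$ in $\mathcal W^*$. Parts (i) therefore give the upper bounds in parts (ii). They also give uniformly valid asymptotic confidence intervals that need no estimate of $G$.

(ii) Apply both estimators to one sample of size $n$ from \eqref{model}. The asymptotic variance under truncation is then $8\kappa\ln n$ times that under censoring. So censoring is better by an unbounded factor, although it adds only the number of observations below the threshold. Truncation has the advantage that it remains valid when \eqref{model} holds only up to a constant factor.
\end{remark}

\begin{remark}
Some restriction on the upper tail of $G$ is needed. If $b=\infty$, no rate faster than $1/\ln\ln n$ is possible. Indeed, for $\gamma<1$ we have $\exp(-2ax^{\alpha\gamma})=\E e^{-\Lambda x^\alpha}$ with $\Lambda$ positive stable. Take $1-\gamma=1/(7\ln\ln n)$ and $t=(4/3)^{1/(1-\gamma)}\ge\ln^2n$. Then
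\[
\Prb\{\Lambda<a\}\le e^{at-2at^\gamma}=e^{-at/2}=o(1/n).
\]
Replacing $\Lambda$ by $\max(\Lambda,a)$ changes the WTC from $\alpha\gamma$ to $\alpha$, and changes the law of the sample by $o(1)$ in total variation.
\end{remark}

\section{Robustness}\label{Rob}

To limit the effect of outliers we need a psi-function that stays bounded as $k$ grows. We use a damped version of $\operatorname{sign}\sin(2\sqrt{Ms})$, corrected so that its mean nearly vanishes on $\tilde{\mathcal W}$.

Take $c=0$ and $M=M_k$. Fix an integer $p\ge2$ and an even $C^\infty$ probability density $\chi$ supported in $[-1/p,1/p]$. Put
\begin{gather*}
\varpi(x)=\frac4\pi\sum_{\substack{1\le j<p\\ j\text{ odd}}}\Big(\frac1j-\frac1p\Big)\chi\big(x-j(\sqrt M+1/p)\big),\\
R(z)=\sqrt\pi\,z^{-3/2}\int xe^{-(x^2-M)/z}\varpi(x)\,dx .
\end{gather*}
Define $\psi_\dagger$ by
\begin{equation}\label{dagger}
\hat\psi_\dagger(z)=Z_k(z)R(z)(1+z/M^2)^{-4}.
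\end{equation}
Let $T_n^\dagger$ be its $M$-estimator, for the least $k$ with $M_k\ge\kappa_0\ln(1/\epsilon)$. Set
\[
\rho_\epsilon^\dagger=\frac{\epsilon}{4ae^a}\sqrt{\kappa_0\ln(1/\epsilon)}\;\exp\big(2\sqrt{\kappa_0\ln(1/\epsilon)}\big).
\]

\begin{theorem}\label{T4}
Let $0<\xi<1$. The suprema below are over $F\in\tilde{\mathcal W}$ and its $\epsilon$-contaminations.

(i) There is a choice of $p$ such that, if $\epsilon\to0$ and $\sqrt n\,\epsilon\to\infty$,
\[
\sup\Prb\big\{|\ln(T_n^\dagger/\alpha)|>(1+\xi)\rho_\epsilon^\dagger\big\}\to0 .
\]
If $\sqrt n\,\epsilon$ is only bounded away from zero, then $\ln(T_n^\dagger/\alpha)=O_p(\rho_\epsilon^\dagger)$ uniformly.

(ii) For all sufficiently small $\epsilon$, all $n$ and all estimators $T_n$,
\[
\sup\Prb\big\{|\ln(T_n/\alpha)|\ge(1-\xi)\rho_\epsilon^\dagger\big\}\ge\tfrac12 .
\]
\end{theorem}

So $\rho_\epsilon^\dagger$ is the minimax bias up to a factor $1+o(1)$. Part (ii) also shows that Theorem \ref{T1} is sharp up to the power of $L$ when $\epsilon\ge n^{-1/2}$.

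\begin{remark}
In a regular parametric model, contamination of order $n^{-1/2}$ costs only a constant factor. Here it changes the rate. With $z=B+x$, the radicand in \eqref{kappa} becomes $x(x+b-a)(x+A+B)(x+2B)$, which decreases in $c$. Hence $\kappa_0>\kappa$, and for $\epsilon=n^{-1/2}$,
\[
\rho_\epsilon^\dagger/\tilde\rho_n\asymp\exp\big\{(\sqrt{2\kappa_0}-\sqrt{2\kappa})\sqrt{\ln n}\big\}\to\infty .
\]
We do not determine the exact risk for $\epsilon$ between $1/n$ and $n^{-1/2}$. All the results are asymptotic, and the subpolynomial factors can be large at moderate sample sizes.
\end{remark}

\section{Proofs}\label{Pf}

Constants $C$ may change from line to line. They depend only on the classes and on auxiliary quantities fixed beforehand. All estimates are uniform in the underlying laws. We write $Z=Z_k$ and $M=M_k\asymp k$, and let $k\to\infty$. Changing $M$ by $O(M^{1/3})$ changes $e^{2\sqrt M}$ only by a factor $1+o(1)$.

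The product formula gives $Z(-z)=1/Z(z)$ and $|Z|=1$ on the imaginary axis. It also shows that $|Z|\le1$ for $\Re z\ge0$, and that $Z$ is exponentially small in $k$ on compact subsets of $\Re z>0$. Expanding the logarithm gives
\begin{equation}\label{Zexp}
0<Z(\zeta)\le e^{-M/\zeta}\quad(\zeta>B),\qquad
Z(z)=\exp\{-M/z+O(M/|z|^3)\}\quad(|z|\ge2B).
\end{equation}

Suppose that $\hat\varphi=ZN$ is rational and vanishes at infinity. Suppose its poles lie in the half-disc $\{|z|<M',\ \Re z<0\}$, where $M'\ge M$. On the boundary of the half-disc, $|Z|\le C$ and $|e^{zs}|\le1$. Laplace inversion along this boundary gives
\begin{equation}\label{half}
\sup_{s>0}|\varphi^{(j)}(s)|\le C(M')^{j+1}\max_{\text{boundary}}|N|,\qquad j\le2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{LZ}]
Write $\delta=\delta_k$, which is exponentially small. We claim that
\begin{equation}\label{ode}
(1-\delta^2)^2(z^2-A^2)(z^2-B^2)Z'^2=M^2(Z^2-\delta^2)(1-\delta^2Z^2).
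\end{equation}
The right side has degree $4k$, with poles of order four at the $-z_j$. It vanishes at $\pm A$ and $\pm B$. It vanishes doubly at the $k-1$ interior extremal points and at their negatives. This accounts for all its zeros. The left side has these zeros too, and no worse poles. The quotient is therefore constant. It equals $1$ because $Z=1-M/z+O(z^{-2})$ at infinity.

By \eqref{ode}, $Z$ moves monotonically between $\pm\delta$ exactly $k$ times on $[A,B]$. Separating variables on $[A,B]$ and on $[B,\infty)$ gives
\[
M=\omega k(1+O(\delta^2)),\qquad M/\kappa_c=(1+O(\delta^2))\operatorname{arccosh}(1/\delta),
\]
where $\pi/\omega=\int_A^B[(z^2-A^2)(B^2-z^2)]^{-1/2}dz$. The first two assertions follow. For the third, put $z=z_j$ in \eqref{ode}.
\end{proof}

We record one more consequence of \eqref{ode}. For $y>0$ we have $Z_k(iy)=e^{i\theta_k(y)}$ with $\theta_k(y)=2\sum_j\arctan(z_j/y)$. Taking moduli in \eqref{ode} and integrating gives
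\begin{equation}\label{phase}
\begin{gathered}
\theta_k'=k\vartheta'(1+O(\delta_k^2)),\qquad \theta_k=k\vartheta(1+O(\delta_k^2)),\\
\vartheta(y)=\int_y^\infty\frac{\omega\,dv}{\sqrt{(v^2+A^2)(v^2+B^2)}} .
\end{gathered}
\end{equation}
Since $\theta_k(0+)=k\pi$, we have $0<\vartheta\le\pi$. Also $|\vartheta'|\le C\vartheta^2$.

Next we describe the effect of changing $\alpha$. Let $g(t)=\int_a^be^{-\lambda t}\nu(d\lambda)$ with $1/C\le g(0)\le C$, as holds in all three classes. If $Y$ has density $g$ on $(1,\infty)$, then $Y^{e^\tau}$ has there the density
\[
\mathcal T_\tau g(t)=e^{-\tau}t^{e^{-\tau}-1}g(t^{e^{-\tau}}).
\]
Its derivative at $\tau=0$ is
\[
D=-(g\,t\ln t)'=D_1+D_2-g,\qquad D_1=-g\ln t,\qquad D_2=-g'\,t\ln t .
\]
Note that $\int_1^\infty D=\int_0^\infty D=0$. Put
\begin{gather*}
w_1(\mu)=\int\frac{\nu(d\lambda)}{\mu-\lambda},\qquad
w_2(\mu)=\int\frac{\lambda\,\nu(d\lambda)}{(\mu-\lambda)^2},\\
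I=[\sqrt M-M^{1/3},\sqrt M+M^{1/3}],\qquad J=\sqrt\pi\,M^{-1/4}e^{-2\sqrt M}.
\end{gather*}

\begin{lemma}\label{LS}
There is a conjugation-symmetric complex measure $m$ such that
\begin{equation}\label{spec}
e^{cs}D(1+s)=\int e^{-\zeta s}m(d\zeta),\qquad s>-1 .
\end{equation}
It has two parts. One has variation at most $C$ and lives on a fixed closed curve in $\{\Re\zeta>0\}\setminus[A,B]$. The other has density $e^{-\mu}(w_1+w_2)(\mu)$ on $[B+1,\infty)$, where $\mu=\zeta+c$. For each fixed $j$,
\begin{equation}\label{lap}
\int_IZ\,dm\sim e^{-c}g(0)J,\qquad
\int_{\mathbb C\setminus I}(M+|\zeta|)^j|Z|\,|dm|=O\big(e^{-2\sqrt M-M^{1/7}}\big).
\end{equation}
The representation and the second estimate also hold for $D_1$ and $D_2$, with $w_1$ and $w_2$ respectively in place of $w_1+w_2$.
\end{lemma}

\begin{proof}
Start from
\[
-\ln t=\int_0^\infty\frac{e^{-ut}-e^{-u}}u\,du,\qquad
t\ln t=\int_0^\infty\frac{e^{-ut}-1+t(1-e^{-u})}{u^2}\,du .
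\]
Multiply by $e^{-\lambda t}$ and $\lambda e^{-\lambda t}$ respectively, put $\mu=\lambda+u$, and integrate against $\nu$. This writes $D_l(t)$ as $\int_{b+1}^\infty e^{-\mu t}w_l(\mu)\,d\mu$ plus a bounded functional on $C^2[a,b+1]$ applied to $\mu\mapsto e^{-\mu t}$. The term $g$ is also of the second kind. By Cauchy's formula, such a functional acts on entire functions as a bounded measure on a fixed symmetric curve around $[a,b+1]$ in $\Re\mu>a/2$. Substituting $t=1+s$ gives \eqref{spec}.

On the curve, $Z$ is exponentially small in $M$. On the half-line, use \eqref{Zexp}, the relation $w_1+w_2\sim g(0)/\mu$, and the identity
\[
\zeta+M/\zeta=2\sqrt M+(\zeta-\sqrt M)^2/\zeta .
\]
Laplace's method gives the first estimate. Outside $I$ the last term is at least $M^{1/6}/2$, and for $\zeta\ge2\sqrt M$ it is at least $\zeta/4$. This gives the second estimate.
\end{proof}

\begin{lemma}\label{LP}
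Let $\varphi_M\in L^2(0,\infty)$ be real, with $\hat\varphi_M(iy)=M^{-1/4}e^{iM/y}q_M(y/\sqrt M)$ for $y>0$. If $q_M\to q$ in $L^2(0,\infty)$, then
\[
\varphi_M(s)=\pi^{-1/2}s^{-3/4}\Re\big\{e^{i(2\sqrt{Ms}+\pi/4)}q(s^{-1/2})\big\}+o(1)\quad\text{in }L^2(0,\infty).
\]
In particular, if $|q(u)|^2=2/(1+u^2)$, then $\varphi_M^2(s)\,ds$ converges weakly to the law of the square of a standard Cauchy variable.
\end{lemma}

\begin{proof}
Fourier inversion gives
\[
\varphi_M(s)=\frac{M^{1/4}}\pi\Re\int_0^\infty e^{i\sqrt M(us+1/u)}q_M(u)\,du .
\]
This expression and the claimed approximation define real-linear operators on $L^2$, bounded uniformly in $M$. So we may assume $q_M=q\in C_c^\infty(0,\infty)$. Stationary phase at $u=s^{-1/2}$ gives the claim uniformly on compact subsets of $(0,\infty)$. Outside a suitable compact set, integration by parts gives $\varphi_M(s)=O(M^{-1/4}/(1+s))$. The last assertion follows by squaring and using the Riemann--Lebesgue lemma.
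\end{proof}

\begin{lemma}\label{LR}
Formula \eqref{dagger} defines a real $C^2$ function on $\mathbb R$ that vanishes on $(-\infty,0]$. It has the following properties.

(i) $\sup|\psi_\dagger|\le1+o(1)$.

(ii) For each fixed $l$, $(1+s)^l|\psi_\dagger^{(j)}(s)|\le M^C$ for $s\ge0$ and $j\le2$.

(iii) $|\hat\psi_\dagger|\le CM^{-1/4}|Z|$ on $\Re z\ge0$. Uniformly on $I$, $\hat\psi_\dagger\sim4\gamma_p\pi^{-1/2}M^{-1/4}Z$, with a constant $\gamma_p\ge(1-1/p)e^{-4/p}$.
\end{lemma}

\begin{proof}
The function $\varpi$ vanishes below $\sqrt M$, so
\[
R(z)=\tfrac12\sqrt\pi\,z^{-3/2}\int_0^\infty e^{-u/z}\varpi(\sqrt{M+u})\,du .
\]
As a function of $u$, $\varpi(\sqrt{M+u})$ has support of measure $O(\sqrt M)$, and its $l$-th derivative is $O(M^{-l/2})$. Integration by parts gives, for each $l$,
\begin{equation}\label{Rb}
|R(z)|\le C\sqrt M\,|z|^{-3/2}\min(1,|z|/\sqrt M)^l,\qquad \Re z\ge0 .
\end{equation}
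This proves the first part of (iii). By the Paley--Wiener theorem it also gives the existence of $\psi_\dagger$.

The same integration by parts bounds each derivative of $R(iy)$ by $M^C\min(|y|,|y|^{-3/2})$. Each derivative of $Z(iy)$ is at most $M^C$, since $z_j\ge A$. Hence, for $j\le2$, every derivative of $y^j\hat\psi_\dagger(iy)$ has $L^1$ norm at most $M^C$. This proves (ii) and the smoothness.

On $I$, the terms of $\varpi$ with $j\ge3$ contribute $O(e^{-\sqrt M})$ to $R$. The term $j=1$ gives the rest of (iii), with $\gamma_p=(1-1/p)\int e^{-2(u+1/p)}\chi(u)\,du$.

For (i), recall that $\sin(2x\sqrt s)$ has Laplace transform $\sqrt\pi\,xz^{-3/2}e^{-x^2/z}$. So $e^{-M/z}R(z)$ is the transform of
\[
\int\sin(2x\sqrt s)\varpi(x)\,dx=P\big(2(\sqrt M+1/p)\sqrt s\big)\int\cos(2u\sqrt s)\chi(u)\,du,
\]
where $P$ is a Fej\'er mean of $\operatorname{sign}\sin$. This function is bounded by $1$. Replacing $e^{-M/z}$ by $Z(z)$ changes it uniformly by at most
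\[
\int|Z(iy)-e^{iM/y}|\,|R(iy)|\,dy\le C\int M|y|^{-3}|R(iy)|\,dy=O(M^{-1/4}),
\]
by \eqref{Zexp} and \eqref{Rb} with $l=5$. The last factor in \eqref{dagger} is convolution with a probability density, which cannot increase the supremum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We first show that, if $F,F_1\in\mathcal G$ satisfy $\|F-F_1\|_\infty\le d$ with $d$ small, then
\begin{equation}\label{stab}
|\alpha-\alpha_1|\le d\,\ln^C(1/d)\exp\big(2\sqrt{\kappa_0\ln(1/d)}\big).
\end{equation}

The density \eqref{defG} extends analytically to $(0,\infty)$. As $x\downarrow0$ it equals $\alpha x^{\beta-1}(g(0)+g'(0)x^\alpha+o(x^\alpha))$, with $g(0)>0>g'(0)$. So $F$ determines $(\alpha,\beta)$. The set of parameters $(\alpha,\beta,\nu)$ is compact, and $F$ depends on them continuously. Put
\[
x_1=(\beta-\beta_1)/\alpha,\qquad x_2=1-\alpha_1/\alpha,\qquad \Delta=|x_1|+|x_2| .
\]
It follows that $\Delta\to0$ uniformly as $d\to0$.

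Take $c=0$, $p=2$, $\psi_1=\psi_\dagger$ and $\psi_2=\psi_\dagger'$. Integrate $\psi_i(x^\alpha-1)x^{\alpha-\beta}$ against $F_1-F$. Integration by parts and Lemma \ref{LR}(ii) give
\[
\Big|\int_1^\infty\psi_i(t-1)\big[(1-x_2)t^{-x_1}g_1(t^{1-x_2})-g(t)\big]dt\Big|\le M^Cd .
\]
In $L^1(1,\infty)$ we have $t^{-x_1}g_1(t^{1-x_2})=g_1+x_1D_1+x_2D_2+O(\Delta^2)$, where $D_1,D_2$ are formed from $g_1$. The integrals of $\psi_i$ against $g$ and $g_1$ are $O(\delta_k)$ by Lemma \ref{LR}(iii). Therefore
\[
|S_{i1}x_1+S_{i2}x_2|\le M^C(d+\Delta^2+\delta_k),\qquad i=1,2,
\]
where, by Lemma \ref{LS},
\[
S_{il}=\int_I\mu^{i-1}\hat\psi_\dagger(\mu)e^{-\mu}w_l(\mu)\,d\mu+O\big(e^{-2\sqrt M-M^{1/7}}\big).
\]

These entries are at most $M^Ce^{-2\sqrt M}$ in modulus. Let $\Pi$ be the positive measure on $I$ with density $\hat\psi_\dagger e^{-\mu}w_1$. The determinant of the main terms is
\[
\frac12\iint(\mu-\mu')\Big[\frac{w_2}{w_1}(\mu)-\frac{w_2}{w_1}(\mu')\Big]\Pi(d\mu)\Pi(d\mu').
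\]
Expansion in $1/\mu$ gives $(w_2/w_1)'\le-a/(2\mu^2)$ for large $\mu$. The density of $\Pi$ is at least $M^{-C}e^{-2\sqrt M}$ on $[\sqrt M,\sqrt M+1]$. Hence $|\det S|\ge M^{-C}e^{-4\sqrt M}$, and for all large $k$,
\[
\Delta\le M^Ce^{2\sqrt M}(d+\Delta^2+\delta_k).
\]
Let $d'=\max(d,\Delta^2)$ and choose $k$ with $M=\kappa_0\ln(1/d')+O(1)$. Then $\delta_k=O(d')$, so $\Delta\le(d')^{1-o(1)}$. For small $d$ this excludes $d'=\Delta^2$. Thus $d'=d$, which proves \eqref{stab}.

The empirical distribution function is within $\epsilon+O_p(n^{-1/2})$ of $F$. So the fitted law is within $d=L\eta$ of $F$ with probability tending to one. Now apply \eqref{stab}.
\end{proof}

The three $M$-estimators are linearized in the same way. Let $\eta\to0$ and $\Sigma=\eta^{o(1)}$, and suppose that
\begin{equation}\label{cond}
\begin{gathered}
\check T_n-\alpha=O_p(\eta^{3/4}),\qquad \Psi_n(\alpha)=O_p(\eta),\\
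\sup_{|\tau|\le\sqrt\eta}|\partial_\tau\Psi_n(\alpha e^\tau)-\Sigma|=O_p(\eta^{1/3}).
\end{gathered}
\end{equation}
With probability tending to one, $\Psi_n(\alpha e^\tau)$ then has exactly one zero in $|\tau|\le\sqrt\eta$. This zero is $O_p(\eta^{3/4})$, so it gives the zero of $\Psi_n$ nearest to $\check T_n$. The $M$-estimator $T_n$ therefore satisfies
\begin{equation}\label{lin}
\ln(T_n/\alpha)=-(1+o_p(1))\Psi_n(\alpha)/\Sigma .
\end{equation}
We always take
\begin{equation}\label{Sig}
\Sigma=\int_1^\infty\psi'(t-1)\,t\ln t\;g(t)\,dt=\int_0^\infty\psi(s)D(1+s)\,ds .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Here $c=a/2$, $\eta=n^{-1/2}$ and $\delta_k=O(\eta)$. Write $Y=X^\alpha$. The mean of the psi-function is
\[
\E\tilde\psi(Y-1)=\int\lambda\hat\phi(\lambda-c)\,G(d\lambda)=O(M^{-1/4}\delta_k)=o(\eta).
\]
By \eqref{Zexp}, Lemma \ref{LP} applies to $\phi$ with $q(u)=\sqrt2/(1+iu)$. The functions $e^{as}g(1+s)$ are uniformly bounded and equicontinuous. Hence
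\begin{equation}\label{var}
\E\tilde\psi^2(Y-1)=\int_0^\infty\phi^2(s)e^{as}g(1+s)\,ds=e^{-a}g(0)^2\sigma^2(g)+o(1).
\end{equation}
The main term is bounded away from zero.

By \eqref{half}, $|\tilde\psi^{(j)}(s)|\le M^Ce^{as/2}$ for $j\le2$. So $|\tilde\psi(s)|>n^{1/3}$ forces $s\ge s_n$ for some $s_n\to\infty$. The measures $\phi^2ds$ are tight, so Lindeberg's condition holds. Thus $\sqrt n\,\Psi_n(\alpha)$ is asymptotically centred normal with variance \eqref{var}. By Lemma \ref{LS},
\begin{equation}\label{sig2}
\Sigma=\int\hat\phi\,dm\sim\frac{e^{-c}g(0)J}{(2\sqrt M)^{1/2}}\sim\frac{e^{-a/2}g(0)}{\sqrt n\,\tilde\rho_n}.
\end{equation}

It remains to check the last condition in \eqref{cond}. At $\tau=0$, the derivative is an average of independent terms with mean $\Sigma$. They are bounded by $M^CY^2e^{aY/2}$, and $Y^2e^{aY/2}$ has a bounded moment of order $3/2$. By the von Bahr--Esseen inequality, the average is $\Sigma+O_p(M^Cn^{-1/3})$.

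With probability tending to one, all $Y_i$ are at most $\ln^2n$. Then $Y_i^{e^\tau}\le Y_i+1$ for $|\tau|\le\sqrt\eta$. On this range the second derivative is at most $M^Cn^{-1}\sum_iY_i^4e^{aY_i/2}=O_p(M^C)$. Together with Theorem \ref{T1}, this proves \eqref{cond}. The result follows from \eqref{lin}, \eqref{var} and \eqref{sig2}.
\end{proof}

The lower bounds share one construction, in which a change of $G$ nearly cancels a change of $\alpha$. Let $\eta\to0$ and $L=\ln(1/\eta)$, and choose $k$ with $M=\kappa_cL-L^{1/3}+O(1)$. Then $\delta_k\ge\eta\exp(L^{1/3}/C)$.

Let $V$ be a convex combination of the $Z_{k-l}$ with $0\le l\le C\sqrt k$. It has at most $k^2$ poles $-z_j\in[-B,-A]$, all simple. By Lemma \ref{LZ} and $Z_j(-z)=1/Z_j(z)$, the residues are $O(1/\delta_k)$. By \eqref{Zexp}, $1/V(-\zeta)\asymp Z(\zeta)$ on $I$.

Let $G$ put mass $k^{-3}$ at each $\lambda_j=z_j+c$ and the rest at $a$. Form $g$ by \eqref{defg}, and form $D$ and $m$ from $g$. Put $V_\zeta=V$ for $\zeta\in I$ and $V_\zeta=Z$ otherwise. Define a real function $r$ by
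\begin{equation}\label{defr}
\hat r(z)=\int\frac{V_\zeta(z)}{(z+\zeta)V_\zeta(-\zeta)}\,m(d\zeta).
\end{equation}
The integrand has residue $1$ at $z=-\zeta$. Partial fractions and Lemma \ref{LS} therefore give
\begin{equation}\label{pf}
r(s)=e^{cs}D(1+s)+\sum_jh_je^{-z_js},\qquad \sum_j|h_j|\le M^Ce^{-2\sqrt M}/\delta_k .
\end{equation}
Also $\hat r(c)=O(J/\sqrt M)$.

In the truncated model put
\[
u(t)=e^{-c(t-1)}r(t-1)-\hat r(c)g(t),\qquad H=u-D .
\]
By \eqref{pf}, $H(t)=\int\lambda e^{-\lambda(t-1)}h(d\lambda)$ for a signed measure $h$ on the atoms of $G$. Its total mass is $\int_1^\infty(u-D)=0$. If $|\tau|\le\eta M^Ce^{2\sqrt M}$, then $\tau h$ has variation at most $M^C\exp(-L^{1/3}/C)=o(k^{-3})$. Hence
\begin{equation}\label{adm}
G+\tau h\text{ is a probability measure on }[a,b]\quad\text{for }|\tau|\le\eta M^Ce^{2\sqrt M}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
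By Remark \ref{R1}, only the lower bound remains. Use the construction with $c=a/2$, $\eta=n^{-1/2}$ and $V=Z$. Let $\phi$ and $\tilde\psi$ be formed with this $k$. We have $g(t)=(1+o(1))ae^{-a(t-1)}$ uniformly in $t\ge0$.

Uniformly for $\zeta\in I$, the function with transform $Z(z)/(z+\zeta)$ is $(2\sqrt M)^{-1/2}(\phi+o(1))$ in $L^2$. By \eqref{lap} and \eqref{sig2}, $r=\Sigma(\phi+o(1))$ in $L^2$. Since $\hat r(c)=o(\Sigma)$,
\begin{equation}\label{score}
\frac{u(t)}{g(t)}=\frac\Sigma a\big(\tilde\psi(t-1)+o(1)\big)\ \text{ in }L^2(g\,dt),\qquad
n\tilde\rho_n^2\int_1^\infty\frac{u^2}g\to ae^a .
\end{equation}
Apply \eqref{half} to the integrand of \eqref{defr}, with $M'=M+2|\zeta|$. This gives $|r|+|r'|\le M^C$, and so $|H|+|H'|\le M^Ce^{-at/2}$.

Fix $\alpha\in(d_0,d_1)$. For $x\in\mathbb R$ put $\tau=x\tilde\rho_n$, and let $F_x$ have WTC $\alpha e^{-\tau}$ and mixing law $G+\tau h$. By \eqref{adm}, $F_x\in\tilde{\mathcal W}$ for large $n$. Under $F_x$, the variable $Y=X^\alpha$ has density $\mathcal T_\tau(g+\tau H)$. Taylor's formula gives
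\[
\mathcal T_\tau(g+\tau H)=g+\tau u+O(\tau^2M^Ce^{-at/2}),\qquad 1\le t\le\ln^2n .
\]
On this range the remainder has norm $O(\tau^2M^C)=o(n^{-1/2})$ in $L^2(dt/g)$. The range $t>\ln^2n$ has probability $o(1/n)$ under both $F_x$ and $F_0$.

Let $\xi_i=(dF_x/dF_0(X_i)-1)\mathbb I\{Y_i\le\ln^2n\}$. Under $F_0$ we have $\E\xi_i=o(1/n)$ and $n\E\xi_i^2\to ae^ax^2$. Lindeberg's condition holds by \eqref{score} and the proof of part (i). Expanding $\sum\ln(1+\xi_i)$ gives
\[
\ln\frac{dF_x^n}{dF_0^n}=x\sqrt{ae^a}\,\mathcal N_n-\tfrac12ae^ax^2+o_p(1),
\]
where $\mathcal N_n$ is the standardized sum of the $\tilde\psi(Y_i-1)$, and $\mathcal N_n\stackrel d\to\mathcal N$.

We now use the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{VW}. It says that, under such an expansion with information $\mathcal I$, the asymptotic minimax risk for $x$ is at least $\E\,l(\mathcal N/\sqrt{\mathcal I})$. Here $\mathcal I=ae^a$, and the logarithm of the WTC is $\ln\alpha-x\tilde\rho_n$. This is the required bound.
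\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $c=a/2$, $U(z)=e^{z+c}/(z+c)$ and $\Omega=\{|z|<\sqrt M,\ \Re z>1/k\}$. For $z\notin\partial\Omega$ put
\[
N(z)=\int_{\partial\Omega}\frac{\mathfrak n(d\zeta)}{z-\zeta},\qquad
\mathfrak n(d\zeta)=\frac{U(\zeta)\,d\zeta}{2\pi iZ(\zeta)} .
\]
The interpolation conditions give $\hat\phi_*(z)=Z(z)\sum_jU(z_j)/(Z'(z_j)(z-z_j))$. By the residue theorem,
\begin{equation}\label{herm}
\hat\phi_*=U\,\mathbb I_\Omega+ZN .
\end{equation}

On the vertical part of $\partial\Omega$ we have $1/|Z|\le C$, so $\mathfrak n$ has variation $O(\sqrt M)$ there. On the arc $\zeta=\sqrt Me^{i\theta}$, \eqref{Zexp} gives
\[
\mathfrak n(d\zeta)=(1+o(1))\,e^{c+2\sqrt M\cos\theta}\,d\theta/(2\pi).
\]
The mass and the variation of $\mathfrak n$ are therefore both asymptotic to $N_0=e^{c+2\sqrt M}(4\pi\sqrt M)^{-1/2}$. Its variation outside the arc $|\theta|\le M^{-1/6}$ is $O(N_0e^{-M^{1/7}})$. Consequently
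\[
N(iy)=N_0\big[(iy-\sqrt M)^{-1}+o(M^{-1/4})\big]\ \text{ in }L^2(dy),\qquad
\|\phi_*\|_2^2\sim\frac{e^{a+4\sqrt M}}{8\pi M}.
\]
So Lemma \ref{LP} applies to $\bar\phi=\phi_*/\|\phi_*\|_2$ with $q(u)=\sqrt2/(iu-1)$. Since $|N|\le CkN_0$ on $\Re z\le0$, \eqref{half} gives $|\bar\phi^{(j)}|\le M^C$ for $j\le2$.

\emph{Part (i).} We may divide $\psi^*$ by $\|\phi_*\|_2$. Call the result $\psi$. On $[A,B]$ we have $N=O(N_0/\sqrt M)$, so \eqref{herm} gives
\[
\E\psi(Y-1)=\frac1{\|\phi_*\|_2}\int\Big(1-\frac{\hat\phi_*}U\Big)(\lambda-c)\,G(d\lambda)=O(M^{-1/4}\delta_k)=o(n^{-1/2}).
\]

Next we compute $\Sigma$. Integrating \eqref{spec} against $e^{-cs}$ over $s>-1$ gives $\int U\,dm=\int_0^\infty D=0$. By \eqref{Sig} and \eqref{herm},
\[
\|\phi_*\|_2\,\Sigma=-\int\hat\phi_*\,dm=\int_{\sqrt M}^\infty U\,dm-\int ZN\,dm .
\]
The first integral on the right is asymptotic to $g(0)/\sqrt M$. In the second, the part outside $I$ is $O(e^{-M^{1/7}})$ by \eqref{lap}. On $I$, the density of $Z\,dm$ is $O(M^{-1/2}e^{-2\sqrt M})$. Moreover $\int_I|z-\zeta|^{-1}dz\le C\ln(2+M/|\Im\zeta|)$, and $|\mathfrak n|$ has arc-length density at most $CN_0$. Hence $\int_I|N|\le CN_0\ln M$, and the second integral is $O(M^{-3/4}\ln M)$. It follows that
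\[
\Sigma\sim\frac{g(0)}{\sqrt M\,\|\phi_*\|_2}\sim\frac{e^{-a/2}g(0)}{\sqrt n\,\rho_n^*}.
\]

The censored observations add to $\Psi_n(\gamma)$ a term that does not depend on $\gamma$. The others form a sample from $\tilde{\mathcal W}$ whose size is of order $n$, so Theorem \ref{T1} applies to the pilot. The proofs of \eqref{var}, of Lindeberg's condition and of \eqref{cond} used only the properties of $\phi$ that we have now shown for $\bar\phi$. The constant $1/\|\phi_*\|_2\to0$ does not affect them. So \eqref{lin} gives (i).

\emph{Part (ii).} Use the construction with $\eta=n^{-1/2}$, $V=Z$ and the censored form of $g$. Form $\phi_*$ and $\Sigma$ with this $k$. Replace $r$ by $r_*=r-\Sigma\bar\phi$. The coefficients of $\phi_*$ are the residues of $ZN$ at the $-z_j$, which are $O(N_0/\delta_k)$. So $r_*$ also has the form \eqref{pf}.

Since $\hat r(z_j)=0$ for all $j$, the function $r$ is orthogonal to $\phi_*$. Therefore
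\[
\int r_*\bar\phi=-\Sigma=\int e^{cs}D(1+s)\bar\phi(s)\,ds .
\]
This says that the coefficients of $r_*$ satisfy $\sum_jh_jU(z_j)=0$. Let $h$ put mass $h_jU(z_j)$ at $\lambda_j$. It has total mass zero, and \eqref{adm} holds. With $u(t)=e^{-c(t-1)}r_*(t-1)$, we have $H:=u-D=\int\lambda e^{-\lambda t}h(d\lambda)$.

By \eqref{lap}, $\|r\|_2=O(M^{-1/2}e^{-2\sqrt M})=o(\Sigma)$. Hence $r_*=-\Sigma(\bar\phi+o(1))$ in $L^2$. Since $g(t)=(1+o(1))ae^{-at}$, the analogue of \eqref{score} is
\[
\frac ug=\frac{e^a\Sigma}a(\psi+o(1))\ \text{ in }L^2(g\,dt),\qquad n\rho_n^{*2}\int_1^\infty\frac{u^2}g\to a .
\]
Define $F_x$ as before, with $\tau=x\rho_n^*$. Its atom at $1$ is bounded away from zero, and differs from that of $F_0$ by $-\tau\hat r_*(c)$. As $c=A$, \eqref{herm} gives $\hat\phi_*(c)=O(1)$. So $\hat r_*(c)=o(\Sigma)$, and the atom changes by $o(n^{-1/2})$. The bound $|H|+|H'|\le M^Ce^{-at/2}$ still holds. The likelihood expansion of the previous proof therefore holds with information $a$, which gives (ii).
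\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Throughout, $c=0$ and $\eta=\epsilon$.

\emph{Part (i).} By Lemma \ref{LR}(iii), the mean of $\psi_\dagger(X^\alpha-1)$ under $F$ is $O(M^{-1/4}\delta_k)=o(\epsilon)$. By Lemma \ref{LR}(i),
\[
|\Psi_n(\alpha)|\le(1+o(1))\epsilon+O_p(n^{-1/2}).
\]
By Lemmas \ref{LS} and \ref{LR}(iii),
\[
\Sigma=\int\hat\psi_\dagger\,dm\sim4\gamma_p\,g(0)M^{-1/2}e^{-2\sqrt M}.
\]
By Lemma \ref{LR}(ii), the first two $\tau$-derivatives of $\psi_\dagger(t^{e^\tau}-1)$ are at most $M^C$ for all $t\ge1$. Hence
\[
\partial_\tau\Psi_n(\alpha e^\tau)=\Sigma+O_p\big(M^C(\epsilon+n^{-1/2}+|\tau|)\big)
\]
uniformly in $\tau$. So \eqref{cond} holds when $\sqrt n\,\epsilon$ is bounded away from zero. Now use \eqref{lin}, $g(0)\ge ae^a$ and the lower bound on $\gamma_p$, with $p$ large.

\emph{Part (ii).} We choose $V$ to make $\|r\|_1$ small. Fix a probability density $\varrho\in C_c^\infty(0,\infty)$ and put $Q(v)=\int e^{vx}\varrho(x)\,dx$. Let
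\[
V=\sum_l\varrho_lZ_{k-l},\qquad \varrho_l\propto\varrho(l\omega/\sqrt M),\qquad \sum_l\varrho_l=1 .
\]
By Lemma \ref{LZ} and \eqref{Zexp},
\begin{equation}\label{VQ}
V(z)=e^{-M/z}\big(Q(\sqrt M/z)+o(1)\big),
\end{equation}
uniformly for $z/\sqrt M$ in compact subsets of $\mathbb C\setminus\{0\}$.

We claim that $|V'|\le C$ on the imaginary axis. By \eqref{phase}, for $y>0$,
\[
|V'(iy)|\le|\vartheta'(y)|\,\Big|\sum_l(k-l)\varrho_le^{-il\vartheta(y)}\Big|+o(1).
\]
The absolute first and second differences of $\varrho_l$ sum to $O(M^{-1/2})$ and $O(M^{-1})$. So the absolute second differences of $(k-l)\varrho_l$ sum to $O(1)$. Two summations by parts bound the sum above by $C/\vartheta^2$. Since $|\vartheta'|\le C\vartheta^2$, the claim follows.

For $\zeta\in I$, let $\varphi_\zeta$ have transform $M^{1/4}V(z)/(z+\zeta)$. By the claim and Plancherel's theorem, $\|s\varphi_\zeta\|_2\le C$. Hence $\int_S^\infty|\varphi_\zeta|\le CS^{-1/2}$. By \eqref{VQ} and dominated convergence, Lemma \ref{LP} applies along any sequence $\zeta\in I$, with $q(u)=Q(-i/u)/(1+iu)$. Use it on $[0,S]$, recall that $|\cos|$ has mean $2/\pi$, and let $S\to\infty$. With $s=v^2$ this gives
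\[
\sup_{\zeta\in I}\|\varphi_\zeta\|_1\le\frac4{\pi^{3/2}}\int_0^\infty\frac{\sqrt v\,|Q(iv)|}{\sqrt{1+v^2}}\,dv+o(1).
\]

For the other $\zeta$ in the support of $m$, the function with transform $Z(z)/(z+\zeta)$ has $L^1$ norm $O(k)$. This follows from $|Z'(iy)|\le Ck$ and Plancherel's theorem. Combining \eqref{defr}, \eqref{lap} and \eqref{VQ} at $z=-\zeta$, we obtain
\begin{equation}\label{L1}
\begin{gathered}
\|r\|_1\le\Big(\frac{\Theta(\varrho)}\pi+o(1)\Big)\,4g(0)M^{-1/2}e^{-2\sqrt M},\\
\Theta(\varrho)=\frac1{Q(-1)}\int_0^\infty\frac{\sqrt v\,|Q(iv)|}{\sqrt{1+v^2}}\,dv .
\end{gathered}
\end{equation}

We next show that $\inf_\varrho\Theta(\varrho)\le\pi$. Take the sum of a standard exponential variable and an independent gamma variable with shape $1/2$ and rate $\varsigma$. Its law has $Q(v)=(1-v/\varsigma)^{-1/2}(1-v)^{-1}$, and so
\[
\Theta\le2\sqrt{1+\varsigma}\int_0^\infty\frac{dv}{1+v^2}=\pi\sqrt{1+\varsigma}.
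\]
Convolve its density with a probability density in $C_c^\infty(0,\varsigma)$. This multiplies $\Theta$ by at most $e^\varsigma$ and produces a Schwartz function supported in $(0,\infty)$. A smooth cutoff far out, followed by normalization, changes $\Theta$ arbitrarily little. Now let $\varsigma\downarrow0$.

Fix $\varrho$ with $(1-\xi)\Theta(\varrho)<\pi$. Fix $\alpha\in(d_0,d_1)$ and put $\tau=2(1-\xi)\rho_\epsilon^\dagger$. Let $F_0$ have parameters $(\alpha,G-\tau h)$, and let $F_1$ have parameters $(\alpha e^{-\tau},G)$. By \eqref{adm}, both belong to $\tilde{\mathcal W}$ for small $\epsilon$. The two densities of $X^\alpha$ differ by
\[
\mathcal T_\tau g-(g-\tau H)=\tau u+O(\tau^2)\quad\text{in }L^1 .
\]
We have $g(0)\to ae^a$, $\tau^2=o(\epsilon)$ and $\tau\hat r(0)=o(\epsilon)$. By \eqref{L1}, the total variation distance between $F_0$ and $F_1$ is at most
\[
\tfrac12\tau\|r\|_1+o(\epsilon)\le\big((1-\xi)\Theta(\varrho)/\pi+o(1)\big)\epsilon\le\epsilon .
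\]

Let $f_0,f_1$ be the densities of $F_0,F_1$. Then $(1-\epsilon)\max(f_0,f_1)$ has integral at most $1$. Any probability density above it is an $\epsilon$-contamination of both laws. The logarithms of their WTCs differ by $\tau$. Under this common law, any estimator therefore misses one of the two logarithms by at least $\tau/2$ with probability at least $1/2$. This proves (ii).
\end{proof}

\end{document}
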